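# Online Peer Offloading with Slightly Faster Servers Meets Individual Deadlines up to a Constant Factor on Every Metric Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer offloading lets base stations (BSs) share computation tasks. The worst-case guarantee of He and Wang gives all tasks one response time bound, which includes twice the network diameter, and leaves individual deadlines open. We solve this problem up to a constant factor for identical preemptive BSs under central control, with delays that form a metric and workloads revealed on arrival. With speed $1+\varepsilon$, a deterministic online algorithm accepts at least as much workload as any unit-speed clairvoyant scheduler can finish on time. It answers each accepted task within $O(\varepsilon^{-2})$ times its own deadline, for every arrival sequence and every network. A factor $\Omega(\varepsilon^{-1})$ is unavoidable for deterministic algorithms. For unit workloads, a second algorithm with the same speed needs no deadlines and is within $O(\varepsilon^{-3})$ of the optimum at all percentiles of the response time at once. For bounded deadlines, we also meet long-term energy budgets at unit speed, with an additive throughput loss.

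## I. Introduction

Mobile edge computing places small servers near their users, typically at base stations. A single BS is easily overloaded by a burst of requests. Peer offloading relieves it by sending tasks to other BSs, at the price of a round trip.

He and Wang [1] asked how to do this while bounding the response time of every accepted task. For Bernoulli arrivals with unknown rates and equal workloads, they obtain utility within $O(1/V)$ of the optimum and response time $O(V)+2\delta^{max}$, where $\delta^{max}$ is the largest delay between two BSs. All tasks receive this same bound, and they name flexible deadlines as future work. In a large shared network, a control message that needs an answer in milliseconds should not get the same guarantee as a batch job, nor one that depends on the farthest BS.

Individual deadlines change the problem substantially. A patient task can travel far, so its destination must be chosen before the urgent tasks at that destination are known. Urgent tasks must be placed before the patient tasks that compete with them have all arrived. If each task may use an arbitrary subset of $N$ servers, the corresponding weighted problem has competitive ratio $\Omega(\log N)$ at every constant speed [6].

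In this paper we show that the triangle inequality removes all dependence on the network. We assume identical preemptive BSs, metric delays, deadlines of at least one slot, and a central controller that learns each task when it arrives. The benchmark is a unit-speed scheduler that knows the whole input. Our contributions are as follows.

(1) With speed $1+\varepsilon$, our algorithm accepts or blocks each task on arrival, and it accepts at least the workload that the benchmark can finish on time. Each accepted task is offloaded at most once and is answered within $O(\varepsilon^{-2})$ times its own deadline. The factor is independent of the number of BSs, the diameter, and the ranges of deadlines and workloads. Every deterministic algorithm needs a factor $\Omega(\varepsilon^{-1})$, even with two BSs.

(2) Without deadlines, one algorithm with speed $1+\varepsilon$ works for all $L\ge1$ at once. It answers within $O(\varepsilon^{-3})L$ at least the workload that the benchmark can answer within $L$. For unit workloads, every percentile of its response time is therefore within a constant factor of the best possible.

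(3) If deadlines have a known upper bound and tasks may be dropped before they are offloaded, extra speed is unnecessary. We meet long-term energy budgets, keep the factor $O(\varepsilon^{-2})$, and lose $O(\varepsilon)$ throughput per BS and slot. Here the benchmark obeys the budgets in every time frame, or only on average when frames are i.i.d.

Section II discusses earlier work and Section III gives the model. Sections IV, V and VI present the three results in order, and Section VII concludes.

## II. Related Works

Chen, Zhou and Xu [2] optimize the average delay of peer offloading under energy budgets. He and Wang [1] bound the worst case and allow concave utilities, whereas we treat total throughput only. For arbitrary arrivals with communication delays, Tan et al. [3] are $O(1/\varepsilon)$-competitive for total weighted response time at speed $1+\varepsilon$. Awerbuch, Kutten and Peleg [4] obtain a polylogarithmic ratio for total delay with a distributed algorithm. Bounds on such sums do not enforce individual deadlines.

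The closest results concern machines without communication delays. At speed $1+\varepsilon$, Chekuri and Moseley [5] meet individual deadlines on identical machines up to a factor $O(1/\varepsilon)$. At the same speed, Anand et al. [6] obtain $O(\varepsilon^{-3})$ for maximum weighted response time on related machines, and $O(1/\varepsilon)$ for the unweighted maximum on unrelated machines. They also prove the $\Omega(\log N)$ bound mentioned above. Choudhury et al. [7] avoid that bound by rejecting a fraction of the total weight. We know of no earlier constant guarantee for individual deadlines on general networks that serves every task of a feasible input.

Comparing sorted cost vectors entry by entry, as in our second result, follows Kumar and Kleinberg [8]. Guarantees for all $\ell_p$ norms of response time on one machine are due to Bansal and Pruhs [9].

Several of our tools are classical. Sending a request to the end of an augmenting path in an offline solution is the idea of the online matching algorithms in [10], [11]. We also use the rounding of Lenstra, Shmoys and Tardos [12], a shifting argument in the style of Hochbaum and Maass [13], and Neely's virtual queues and frame-based benchmark [14]. The main new step is the treatment of augmenting paths whose ends are out of reach.

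## III. System Model

There are $N$ identical BSs. The one-way trip times $\delta(m,n)\ge0$ are symmetric, satisfy the triangle inequality, and have $\delta(n,n)=0$. Distinct BSs may be at distance zero, which models a site with several processors. Time is continuous and is measured in slots.

The input is a finite sequence of tasks. Task $j$ arrives at time $a_j\ge0$ at its origin $o_j$. It has workload $p_j>0$ and relative deadline $L_j\ge\max\{1,p_j\}$. The controller learns these values at time $a_j$. The task may wait at its origin and is then sent to one BS, possibly $o_j$ itself, where it is processed preemptively. A BS of speed $s$ processes $s$ units of workload per slot. The response time runs from $a_j$ until the result is back at $o_j$.

A *clairvoyant schedule* uses speed 1, knows the input in advance, and may discard tasks. We write $p(S)$ for the workload of a task set $S$. For a vector $y$ indexed by BSs, we write $y(X)=\sum_{n\in X}y(n)$.

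Fix an integer $V\ge4$, and put
$$r_k=4^k,\qquad T_k=Vr_k\qquad(k=0,1,\dots).$$
The *windows of level $k$* are the intervals $[iT_k,(i+1)T_k)$ for integers $i\ge0$. Each task will have a *class* $k(j)$ with $p_j\le r_{k(j)}$. Let $W(j)$ be the window of level $k(j)$ that contains $a_j$.

A *cell* is a pair $(n,I)$ of a BS and a level-0 window. Each BS thus has $r_k$ cells in a level-$k$ window. For $\rho\ge1$, let
$$\Gamma_\rho(j)=\{(n,I):\ \delta(o_j,n)\le\rho r_{k(j)},\ I\subseteq W(j)\}.$$

**Definition 1.** A *$(\rho,c)$-plan* for $S$ divides the workload of each $j\in S$ among the cells of $\Gamma_\rho(j)$ so that no cell receives more than $cV$.

Call $j$ *confined* to a set $U$ of cells if $\Gamma_\rho(j)\subseteq U$, and let $S[U]$ be the set of such tasks in $S$. By the max-flow min-cut theorem, $S$ has a $(\rho,c)$-plan if and only if
$$p(S[U])\le cV|U|\quad\text{for every finite }U.\tag{1}$$

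The following lemma lets us compare with plans instead of schedules.

**Lemma 1.** If a clairvoyant schedule answers each $j\in S$ within $r_{k(j)}$, then $S$ has a $(1,1+1/V)$-plan that keeps each task on the BS that processed it.

*Proof.* Each task is processed within distance $r_{k(j)}$ of its origin. Fix a BS $n$ and a level-$k$ window $W$. The tasks of class at most $k$ that arrive in $W$ and run on $n$ are all processed in an interval of length $T_k+r_k$. This length equals the capacity $(V+1)r_k$ of the cells of $n$ in $W$.

Insert the tasks in nondecreasing order of class. When a task with window $W$ is inserted at $n$, those cells hold only tasks of the kind just counted, so it fits. ∎

## IV. Algorithm Under Known Deadlines

In this section, $k(j)$ is the smallest $k$ with $L_j\le r_k$. Hence $r_{k(j)}\le4L_j$.

### A. Admission

We accept an arriving task if it and the previously accepted tasks have a $(1,1+2/V)$-plan. Otherwise we block it. Every subset of a set with a plan also has a plan, so the accepted set is always inclusion-maximal.

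**Lemma 2.** Let $J$ be a finite set of tasks with classes, and let $S$ be a maximal subset of $J$ that has a $(1,1+2/V)$-plan. Then $p(S)\ge p(S^*)$ for every $S^*\subseteq J$ that has a $(1,1+1/V)$-plan.

*Proof.* Define the slack
$$\sigma(U)=(V+2)|U|-p(S[U]).$$
It is nonnegative by (1). It is submodular because the indicator of $\Gamma_1(j)\subseteq U$ is supermodular in $U$. Therefore $\sigma(U\cup U')\le\sigma(U)+\sigma(U')$.

For $j\in J\setminus S$, the set $S\cup\{j\}$ violates (1). So some $U_j\supseteq\Gamma_1(j)$ has $\sigma(U_j)<p_j\le r_{k(j)}$.

For each origin, consider the windows $W(j)$ of its tasks in $J\setminus S$, and select one task for each maximal window. Let $U$ be the union of the sets $U_j$ over all selected tasks. Every task of $J\setminus S$ is confined to $U$, since a smaller window comes with a smaller radius.

For a selected task $j$, the $r_{k(j)}$ cells of $o_j$ in $W(j)$ lie in $U$. These groups of cells are disjoint, so
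$$\sigma(U)\le\sum_{j\text{ selected}}r_{k(j)}\le|U|.\tag{2}$$
It follows that $p(S[U])\ge(V+1)|U|\ge p(S^*[U])$. Every task of $J$ not confined to $U$ belongs to $S$, which completes the proof. ∎

### B. Algorithm Design

An example shows the difficulty in placing the accepted tasks. Consider a long chain of BSs in which each group of urgent tasks can use either of two consecutive BSs. Suppose we placed every group on its left BS, so that only the rightmost BS is free. A patient task at the left end cannot reach that BS. A clairvoyant scheduler would have shifted every group to the right, but our decisions are final.

We instead spread the patient task, fractionally, over the BSs used by the urgent tasks in the first part of the chain. The shorter their hops, the more of them lie within reach, and the smaller the share of each. The extra loads caused by all higher classes then form a geometric series.

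We describe this *dispatcher* with general parameters $\rho\ge1$ and $1\le c\le2$. For a level-$k$ window $W$, let $S(W)$ be the accepted tasks of class at most $k$ that arrive in $W$. Those of class exactly $k$ form the *batch* of $W$, and the others are *old*. The dispatcher needs the following condition.

**(A)** For every window $W$, the batch is known when $W$ ends, and $S(W)$ has a $(\rho,c)$-plan.

Fix any preference order on the BSs, and put $R_k=4\rho T_k$.

We first build nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of the BSs into *clusters*, starting from singletons. Two clusters of $\mathcal P_k$ are adjacent if they contain BSs at distance at most $R_k$. A cluster with no neighbor is *isolated*. A minimal edge cover of the non-isolated clusters consists of disjoint stars, and merging each star gives $\mathcal P_{k+1}$. Clusters of $\mathcal P_k$ have diameter at most $2R_k$, by induction from $3(2R_k)+2R_k=2R_{k+1}$.

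When a level-$k$ window $W$ ends, we perform three steps. Windows that end together are handled from the lowest level upward.

**Step 1: Extend a virtual plan.** Start from the union of the plans of the four subwindows, or from the empty plan if $k=0$. The residual graph has an arc from each task $j$ to every cell of $\Gamma_\rho(j)$, and an arc from each cell to every task that uses it.

For $l=1,\dots,N$, route as much remaining batch workload as possible along augmenting paths to non-full cells of the first $l$ BSs. By (A), this ends with a plan for $S(W)$. No cell load decreases. Let $v^W(n)\le cT_k$ be the total load of this plan on BS $n$. The plan is used only for accounting, and no old task is actually moved.

**Step 2: Shorten the paths.** The difference between the new plan and the starting plan is a flow from batch tasks to cells. No flow enters a batch task. Decompose this flow into simple paths and cycles, and discard the cycles. Each path has a weight $f_P$ and the form
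$$P=(j,e_0,i_1,e_1,\dots,i_m,e_m).$$
Here $j$ is in the batch, $e_0\in\Gamma_\rho(j)$, each $i_l$ is old, and $e_{l-1},e_l\in\Gamma_\rho(i_l)$. The weights have three properties:

- The paths starting at $j$ have total weight $p_j$.
- The paths through an old task $i$ have total weight at most $p_i$.
- The paths ending at a cell have total weight equal to the increase of its load.

For each path put $s_0=0$ and
$$s_l=\min\Big\{1,\ \frac{r_{k(i_1)}+\dots+r_{k(i_l)}}{T_k}\Big\}.$$
Each old task $i$ already has a probability distribution $q_i$ on the BSs. Define the distribution of a batch task $j$ by
$$p_jq_j=\sum_{P\text{ starting at }j}f_P\Big[(1-s_m)\mathbf 1_{n(P)}+\sum_{l=1}^m(s_l-s_{l-1})\,q_{i_l}\Big],\tag{3}$$
where $\mathbf 1_{n(P)}$ is the point mass at the BS of $e_m$.

**Step 3: Round and offload.** Assign each batch task $j$ to a cluster $X\in\mathcal P_k$ with $q_j(X)>0$. Do this so that each cluster receives at most $r_k$ more than its fractional share $\sum_j p_jq_j(X)$ of the batch.

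Such a rounding exists [12]. Shift workload around cycles, keeping all totals fixed, until the task–cluster support is a forest. Then root each tree at a cluster and give each task that is still split to one of its children. Each cluster gains at most its parent task.

Finally, take the batch tasks one by one. Send each to the first BS of its cluster whose workload assigned so far from $S(W)$ is less than $cT_k+3r_k$.

At all times, each BS processes a task of the smallest class among those that have reached it and are unfinished.

Only windows with a nonempty batch need any work. Cells of one BS that lie between consecutive endpoints of the windows $W(j)$ can be merged. Thus polynomially many flow computations on graphs of polynomial size suffice.

### C. Performance Analysis

Let $Z^W(n)=\sum_{j\in S(W)}p_jq_j(n)$ be the fractional load of BS $n$. Let $Y^W(n)$ be the workload of $S(W)$ actually sent to $n$. The next three lemmas assume (A).

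**Lemma 3.** Each $q_j$ is supported within distance $R_{k(j)}$ of $o_j$. For every level-$k$ window $W$ and every BS $n$,
$$Z^W(n)\le v^W(n)+r_k.\tag{4}$$

*Proof.* We prove the distance bound by induction on the class $k$ of $j$. The BS of $e_0$ is within $\rho r_k$ of $o_j$, and the step from $e_{l-1}$ to $e_l$ has length at most $2\rho r_{k(i_l)}$. If $s_m<1$, the end of the path is therefore within $\rho(r_k+2T_k)\le R_k$ of $o_j$. If $s_l>s_{l-1}$, then $s_{l-1}<1$, so
$$\delta(o_j,o_{i_l})\le\rho(r_k+2T_k+r_{k-1})\le3\rho T_k.$$
The support of $q_{i_l}$ lies within a further distance $R_{k-1}=\rho T_k$. This proves the first claim.

For (4), sum (3) over the batches of all windows contained in $W$. The point masses contribute at most the sum of the increases of virtual load at $n$, which is $v^W(n)$.

Now fix $i\in S(W)$. It is old in exactly one window of each level $k'$ with $k(i)<k'\le k$. In that window, the paths through $i$ have weight at most $p_i$, and each uses $q_i$ with a coefficient of at most $r_{k(i)}/T_{k'}$. All copies of $q_i$ therefore contribute at most
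$$p_iq_i(n)\sum_{k'>k(i)}\frac{r_{k(i)}}{Vr_{k'}}=\frac{p_iq_i(n)}{3V}.$$
Summing over $i$ gives $Z^W(n)\le v^W(n)+Z^W(n)/(3V)$. Since $v^W(n)\le2T_k$,
$$Z^W(n)-v^W(n)\le\frac{v^W(n)}{3V-1}\le r_k.\qquad∎$$

Rounding errors could still accumulate over the classes. The clusters prevent this, because a cluster can incur errors at only one level before it is merged.

**Lemma 4.** Step 3 always finds a BS. A task of class $k$ is sent a distance of at most $12\rho T_k$. For every level-$k$ window $W$ and every BS $n$,
$$Y^W(n)\le cT_k+4r_k=(c+4/V)T_k.\tag{5}$$

*Proof.* The distance is at most $R_k+2R_k=12\rho T_k$.

Suppose a class-$i$ task has positive mass in an isolated cluster of $\mathcal P_i$. By Lemma 3, its origin lies in that cluster, and hence so does all of its mass. Rounding thus makes no error in isolated clusters.

Fix $X\in\mathcal P_k$. For $i\le k$, a non-isolated cluster $X'\in\mathcal P_i$ inside $X$ gains at most $r_i$ in each of the $4^{k-i}$ level-$i$ windows in $W$. Its total gain is at most $r_k$. Such a cluster does not occur in any later partition, so distinct pairs $(i,X')$ give distinct subsets of $X$. Any two of these subsets are nested or disjoint, so there are at most $2|X|-1$ of them. The workload of $S(W)$ assigned to $X$ therefore satisfies
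$$Y^W(X)\le Z^W(X)+2r_k|X|.\tag{6}$$

By (4), this is at most $(cT_k+3r_k)|X|$. While a task of $X$ remains unplaced, some BS of $X$ is thus below the threshold of Step 3.

If $n$ receives a batch task, its final load is less than $cT_k+4r_k$. Otherwise its load is zero when $k=0$, and at most $4(cT_{k-1}+4r_{k-1})$ by induction when $k>0$. ∎

**Lemma 5.** At speed $c+5/V$, every task of class $k$ is answered within $(15cV+85)\rho T_k$.

*Proof.* By Lemma 4, each task of class at most $k$ reaches its BS within $13\rho T_k$ of its arrival.

Suppose a class-$k$ task finishes on BS $n$ at time $t_1$. Let $[t_0,t_1]$ be the longest interval ending at $t_1$ in which $n$ continuously processes classes at most $k$, and put $t=t_1-t_0$. By the priority rule, every task processed in this interval reached $n$ at or after $t_0$. Its arrival time therefore lies in $[t_0-13\rho T_k,t_1]$.

Consecutive level-$k$ windows of total length at most $t+15\rho T_k$ cover these arrival times. By (5),
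$$(c+5/V)\,t\le(c+4/V)(t+15\rho T_k).\tag{7}$$
Hence $t\le15(cV+4)\rho T_k$. Adding $13\rho T_k$ for reaching the BS and $12\rho T_k$ for the return trip proves the lemma. ∎

**Theorem 1.** Run the admission rule and the dispatcher with $\rho=1$, $c=1+2/V$ and speed $1+7/V$. On every network and input of Section III:

1. Each accepted task $j$ is answered within $60V(V+8)L_j$.
2. The accepted workload is at least the workload that any clairvoyant schedule answers by its deadlines.

In particular, if some clairvoyant schedule meets all deadlines, no task is blocked.

*Proof.* The admission rule ensures (A). Lemma 5 gives response time at most $(15V+115)T_{k(j)}$, and $T_{k(j)}\le4VL_j$. The second claim follows from Lemmas 1 and 2. ∎

For $0<\varepsilon\le1$, the choice $V=\lceil7/\varepsilon\rceil$ gives speed at most $1+\varepsilon$ and factor $O(\varepsilon^{-2})$. When blocking is forbidden, we obtain the following network version of the guarantee in [5]. Its proof is in Appendix A.

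**Corollary 1.** Let $\Phi\ge1$ be such that some clairvoyant schedule answers every task $j$ within $\Phi L_j$. An online algorithm with speed $1+7/V$, which does not know $\Phi$ and blocks nothing, answers every task $j$ within $O(V^2)\Phi L_j$.

### D. The Extra Speed Is Necessary

**Theorem 2.** Let $\alpha\ge1$ and $\varepsilon\ge0$. Suppose a deterministic online algorithm with speed $1+\varepsilon$ answers every task within $\alpha L_j$ whenever a clairvoyant schedule meets all deadlines. Then $\alpha\varepsilon\ge1/12$. This holds even if networks have two BSs and all workloads equal 1.

In particular, no finite factor is possible at unit speed. The proof is in Appendix B.

## V. Algorithm Without Deadlines

We now suppose that tasks come without deadlines and that all must be served. The algorithm chooses the classes itself. Call a set *$k$-feasible* if it has a $(1,1+2/V)$-plan when all its tasks are treated as class $k$.

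When a level-$k$ window $W$ ends, start from the tasks of $W$ that already have a class. By induction they form a $k$-feasible set, since raising a class only enlarges $\Gamma_1(j)$. Examine the remaining tasks of $W$ with $p_j\le r_k$ one by one. Add a task and give it class $k$ if the set stays $k$-feasible. The added tasks form the batch of $W$, and the others wait for a higher level.

The resulting sets $S(W)$ are nested, but their plans are unrelated. A high-level plan may move a low-class task very far. The next lemma shows that one plan can nevertheless respect all the classes.

**Lemma 6.** Every $S(W)$ has a $(4V,1+4/V)$-plan with respect to the assigned classes.

*Proof.* Let $W$ have level $k$. For each $m\le k$, the tasks of $S(W)$ of class at most $m$ form an $m$-feasible set. Fix a plan $x^m$ that shows this. We verify (1) for a set $U$ of cells in $W$.

For a cell $e=(n,I)$, consider the BSs that have a cell outside $U$ in the level-$m$ window containing $I$. Let $h_m(e)$ be the distance from $n$ to the nearest such BS, divided by $r_m$. Put $h_m(e)=\infty$ if there is none. Then
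$$h_{m+1}(e)\le h_m(e)/4,\tag{8}$$
and $h_m(e)>0$ implies $e\in U$.

Draw $u$ uniformly from $[2V,4V]$. Consider a task $j$ with $\Gamma_{4V}(j)\subseteq U$, and let $e_j$ be the cell of $o_j$ that contains $a_j$. Then $h_{k(j)}(e_j)>4V\ge u$. Let $m$ be the largest index at most $k$ with $h_m(e_j)>u$. Since $m\ge k(j)$, we may distribute $j$ as in $x^m$.

A cell $e$ that receives part of $j$ lies in the same level-$m$ window as $e_j$, and its BS is within $r_m$ of $o_j$. The triangle inequality gives
$$h_m(e)>u-1,\qquad\text{and}\qquad h_{m+1}(e)\le u+1\ \text{ if }m<k.$$
In particular, $e\in U$.

Suppose $e$ is used with two indices $m<m'$. Then
$$u-1<h_{m'}(e)\le h_{m+1}(e)\le u+1.$$
By (8), at most one of the numbers $h_0(e),\dots,h_k(e)$ lies in $(2V-1,4V+1]$. So $e$ is used with at most two indices. A second index requires $u$ to be within 1 of that number, which has probability at most $1/V$.

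Each index puts at most $V+2$ on $e$. Taking expectations, the workload confined to $U$ is at most
$$(1+1/V)(V+2)|U|\le(V+4)|U|.\qquad∎$$

Thus (A) holds, and we run the dispatcher with $\rho=4V$ and $c=1+4/V$.

**Theorem 3.** Put $C_V=240V^2(V+10)$. At speed $1+9/V$, this algorithm serves every task. For every $L\ge1$, it answers within $C_VL$ at least the workload that any clairvoyant schedule answers within $L$.

If all workloads equal 1, then for every $i$ its $i$-th smallest response time is at most $C_V$ times the $i$-th smallest response time of any clairvoyant schedule.

*Proof.* Every task eventually gets a class, because in a large enough window all tasks fit at their origins.

Given $L$, take the smallest $k$ with $L\le r_k$. For a level-$k$ window $W$, the set $S(W)$ is a maximal $k$-feasible subset of the tasks of $W$ with $p_j\le r_k$. Apply Lemmas 1 and 2, treating all these tasks as class $k$. They show that $p(S(W))$ is at least the workload from $W$ that any clairvoyant schedule answers within $L$.

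By Lemma 5, each task of $S(W)$ is answered within $(15V+145)\cdot4V\cdot T_k\le C_VL$. Summing over $W$ proves the first comparison. For the second, take $L$ to be the $i$-th smallest response time of the clairvoyant schedule, which is at least 1. ∎

The competing schedule may be different for each $i$. For unit workloads, the factor $C_V$ therefore holds simultaneously for the median, every tail percentile, the mean and the maximum.

## VI. Energy Budgets Without Extra Speed

As in [1], let energy be an affine function of the processed workload. A long-term budget is then a bound $\mu_n\in[0,1]$ on the time-average workload of BS $n$.

Assume that all deadlines are at most $4^K$ for a known $K$. Call the level-$K$ windows *frames*, and put $T=T_K$. We run the algorithm of Theorem 1 separately in each frame. The next lemma shows that the preference order controls where the workload goes.

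**Lemma 7.** Let $W$ be a frame. Let $Y^*(n)$ be the workload from $W$ that some clairvoyant schedule processes at BS $n$ and answers on time. For every initial segment $C$ of the preference order,
$$Y^W(C)\ge Y^*(C)-4NT/V.$$

We add two rules, both applied before a task leaves its origin.

1. *Energy prices.* Keep a price $\pi_n$ for each BS, initially zero. In each frame, order the BSs by increasing price, and drop the tasks assigned to BSs with $\pi_n\ge1$. Let $y_n$ be the remaining workload assigned to $n$. After the frame, set
$$\pi_n\leftarrow\max\{\pi_n+(y_n/T-\mu_n)/V,\ 0\}.\tag{9}$$
2. *Thinning.* Put $\gamma=(V-1)/(V+6)$. For each BS and class, let $G$ be the workload that has passed the first rule so far, including the current task. Let $H$ be the workload kept so far. Keep the current task if $H<\gamma G$, and drop it otherwise.

**Theorem 4.** At unit speed, the following hold for the tasks of the first $F$ frames.

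1. Each task that is neither blocked nor dropped is answered within $60V(V+8)L_j$.
2. BS $n$ processes at most $\mu_nFT+2VT$, so its long-term budget is met.
3. The served workload is at least $\mathrm{OPT}-15NFT/V$. Here $\mathrm{OPT}$ is the on-time workload of any clairvoyant schedule that gives each BS $n$ at most $\mu_nT$ from each frame.
4. If the frames are i.i.d., claim 3 also holds in expectation against every clairvoyant policy whose expected total workload at each BS $n$ is at most $\mu_nFT$.

The proofs of Lemma 7 and Theorem 4 are in Appendix C.

## VII. Conclusion

For identical BSs with metric delays and central control, any fixed speed margin suffices to meet individual deadlines up to a constant factor. The factor does not depend on the network or the traffic. For unit workloads, the same dispatcher competes at all percentiles at once.

The results are theoretical, and we have not optimized the constants. The best factor for individual deadlines lies between $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$, and we do not determine it. Concave utilities, BSs of different speeds, and control with delayed information also remain open.

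## Appendix A: Proof of Corollary 1

Work in phases $\varphi=0,1,\dots$. Phase $\varphi$ runs a fresh copy of the algorithm of Theorem 1 with classes $k(j)+\varphi$. When this copy would block a task, that task starts the next phase. Earlier copies finish dispatching their own tasks. Each BS gives priority by the original class $k(j)$.

By Lemma 1, phase $\varphi$ can end only if $\Phi>4^\varphi$. So the last phase $\psi$ satisfies $4^\psi\le4\Phi$.

Consider an interval of length $t$ as in the proof of Lemma 5, for original class $k$. Let $t_\varphi$ be the length of its intersection with the arrival period of phase $\varphi$. The relevant tasks of that phase arrive in level-$(k+\varphi)$ windows of total length at most $t_\varphi+15T_{k+\varphi}$. Since $\sum_\varphi t_\varphi\le t$, inequality (7) becomes
$$(1+7/V)\,t\le(1+6/V)(t+20T_{k+\psi}).$$
Hence $t=O(VT_{k+\psi})$. Waiting and travel add at most $25T_{k+\psi}$, and $T_{k+\psi}\le16V\Phi L_j$. ∎

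## Appendix B: Proof of Theorem 2

Take two BSs at an integer distance $D>\alpha$. At time 0, BS 1 receives $D$ *patient* unit tasks with deadline $3D$. Each BS receives an *urgent* unit task with deadline 1 at every integer time in $[0,3\alpha D]$, except that one BS has a pause during $[D,2D)$. A clairvoyant schedule meets all deadlines by running the patient tasks in the pause.

The online algorithm must process urgent tasks locally, and it must finish all patient tasks by time $3\alpha D$. Suppose a BS has no pause from an integer time $s\le2D$ onward. It must finish at least $3\alpha D-s-\alpha$ urgent tasks in $[s,3\alpha D]$. This leaves at most
$$b=3\alpha\varepsilon D+\alpha$$
units of processing for patient tasks in that interval.

The two possible inputs agree before time $D$. If the algorithm sends at least $D/2$ patient tasks to BS 2 before time $D$, put the pause at BS 1. Then $D/2\le b$.

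Otherwise put the pause at BS 2. More than $D/2$ patient tasks are then processed either at BS 1, or at BS 2 from time $2D$ onward. Hence $D/2\le2b$.

In both cases $1/2\le6\alpha\varepsilon+2\alpha/D$. Letting $D\to\infty$ proves the theorem. ∎

## Appendix C: Proofs for Section VI

*Proof of Lemma 7.* Here $\rho=1$ and $c=1+2/V$. Let $\bar C$ be the complement of $C$, and let $S=S(W)$. We consider only the tasks and cells of the frame.

*The virtual plan.* During Step 1, let $B$ be the set of vertices of the residual graph that can reach a non-full cell of $C$. We claim that $B$ never contains a cell of $\bar C$.

At the start of Step 1, this follows by induction on the level. The subwindows have disjoint residual graphs, and no arc enters a batch task. At level 0, no arc leaves a cell.

An augmentation creates arcs only between vertices of its path, and it creates no non-full cell. For $l\le|C|$, each path lies inside $B$, so $B$ cannot grow. After that, no batch task with remaining workload is in $B$. All later paths therefore avoid $B$, and again $B$ cannot grow. This proves the claim.

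Let $A$ be the set of cells outside $B$ for the final plan of the frame. It contains all cells of $\bar C$, and its other cells are full. Every task that uses a cell of $A$ is confined to $A$, since no arc leads from outside $B$ into $B$. The slack of $A$ is thus its unused capacity:
$$\sigma(A)=cT|\bar C|-v^W(\bar C).$$

Take the set $U$ from the proof of Lemma 2. Every blocked task is confined to it, and $\sigma(U)\le Nr_K$ by (2).

Represent the on-time tasks of the clairvoyant schedule by the plan of Lemma 1. Those not confined to $A\cup U$ belong to $S$ and have workload at most $p(S)-p(S[A\cup U])$. The others put at most $(V+2)|A\cup U|-cT|\bar C|$ on $C$. Using subadditivity of $\sigma$,
$$Y^*(C)\le p(S)+\sigma(A\cup U)-cT|\bar C|\le v^W(C)+Nr_K.\tag{10}$$

*The actual assignment.* We show that for every level-$k$ window $W'\subseteq W$ and every $X\in\mathcal P_k$,
$$Y^{W'}(X\cap\bar C)\le Z^{W'}(X\cap\bar C)+2r_k|X\cap\bar C|.\tag{11}$$
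Suppose first that no batch task goes to $X\cap\bar C$. Then (11) is trivial for $k=0$. For $k>0$ it follows by summing the induction hypothesis over the four subwindows and the clusters of $\mathcal P_{k-1}$ inside $X$.

Otherwise Step 3 has passed over every $n\in X\cap C$, so
$$Y^{W'}(n)\ge cT_k+3r_k\ge Z^{W'}(n)+2r_k.$$
Subtracting these inequalities from (6) gives (11).

By (11) and (4), $Y^W(\bar C)\le v^W(\bar C)+3Nr_K$. Both $Y^W$ and $v^W$ sum to $p(S)$, so $Y^W(C)\ge v^W(C)-3Nr_K$. Combining this with (10) and $r_K=T/V$ proves the lemma. ∎

*Proof of Theorem 4.* By induction over the decisions, the thinning counters of class $i$ satisfy
$$\gamma G\le H\le\gamma G+r_i\tag{12}$$
after each decision.

Consider consecutive level-$k$ windows of total length $\ell$. For each class $i\le k$, their tasks form a consecutive block in the order of dispatch. By (5) and (12), the workload of classes at most $k$ kept for one BS is at most
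$$\gamma(1+6/V)\ell+\sum_{i\le k}r_i\le(1-1/V)\ell+2r_k.$$
Inequality (7) is replaced by $t\le(1-1/V)(t+15T_k)+2r_k$, which gives $t\le15VT_k$. The response time is at most $(15V+25)T_k$, and claim 1 follows.

We have $y_n/T\le1+6/V\le5/2$, and a price can rise only while it is below 1. Hence $\pi_n<2$ always. Summing (9) over the frames gives $\sum_f(y_n-\mu_nT)\le2VT$, which proves claim 2.

Squaring (9), summing over the frames, and using $|y_n/T-\mu_n|\le5/2$ gives
$$\sum_f\pi_n(y_n-\mu_nT)\ge-4FT/V,\tag{13}$$
where $\pi_n$ and $y_n$ take their values in frame $f$.

For $0<\theta<1$, the set $\{n:\pi_n<\theta\}$ is an initial segment of the order. Integrating Lemma 7 over $\theta$ shows that, in each frame and for every clairvoyant schedule of that frame,
$$\sum_n(1-\pi_n)y_n=\sum_n(1-\pi_n)^+Y^W(n)\ge\sum_n(1-\pi_n)Y^*(n)-4NT/V.\tag{14}$$

Suppose $Y^*(n)\le\mu_nT$ in every frame. Summing (14) and using (13) gives
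$$\sum_f\sum_ny_n\ge\mathrm{OPT}-8NFT/V.$$
By (12), thinning removes at most $(1-\gamma)(1+6/V)NFT=7NFT/V$. This proves claim 3.

For i.i.d. frames, fix a price vector $\pi\ge0$. Let $M(\pi)$ be the expected maximum of $\sum_n(1-\pi_n)Y^*(n)$ over the clairvoyant schedules of one frame. Restricting the competing policy to each of the $F$ frames and averaging gives
$$M(\pi)\ge\mathbb E[\mathrm{OPT}]/F-T\sum_n\pi_n\mu_n.$$
The prices used in a frame are independent of its input. Given those prices, (14) therefore shows that $\sum_n(1-\pi_n)y_n$ has conditional expectation at least $M(\pi)-4NT/V$. Summing over the frames and applying (13) and (12) as before proves claim 4. ∎
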